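# Hamiltonian changepoint detection with bounded delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum device that monitors its own Hamiltonian must ignore small drifts and react quickly to large ones. Flammia et al. gave an autonomous procedure for this task whose delay grows logarithmically with the time to a false alarm, as in Lorden's classical bound. We ask whether a device that can re-aim its measurements has to pay this logarithm. The answer depends on the upper box dimension $d$ of the frequency spectrum of the tolerated drift. If $d<1$, product states and single-qubit measurements detect every change with bounded mean delay, while the probability of *ever* raising a false alarm is as small as desired. This covers an unknown static offset together with finitely many oscillations at unknown frequencies. If $d=1$, no protocol that keeps only classical information between experiments can do so. We also determine the optimal long-run delay among such protocols, and find that it is quantized. For short experiments of duration $t$ and thresholds $\epsilon_1<\epsilon_2$, it is asymptotic to $r/(t^2(\epsilon_2-\epsilon_1)^2)$ experiments with $r=\lfloor 1/(1-d)\rfloor+1$. At the jumps $d=\frac12,\frac23,\ldots$, our two bounds on $r$ differ by one.

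## 1 Introduction

A calibrated quantum device never implements its target Hamiltonian exactly. Calibration leaves a small offset, and the environment adds small oscillations, for example from the mains supply or a cryocooler. A routine that triggers recalibration must ignore these for as long as the device runs, and still respond promptly to a real fault.

Flammia, Khitrin, Ma, Sikora, Tong and Zheng [1] posed this as a changepoint problem for an *autonomous* device, one with no ancilla, no reference device and no trusted entangling gate. They feed a one-shot certification test into the CUSUM procedure [2]. For $n$-qubit Hamiltonians of norm at most $M$ and thresholds $O(\epsilon/\sqrt n)$ and $\epsilon$, the delay is $O(nM^2\ln\gamma/\epsilon^2)$ experiments, where $\gamma$ is the mean number of experiments before a false alarm. The factor $\ln\gamma$ matches Lorden's lower bound [3].

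Lorden's bound concerns data with given distributions, whereas a quantum device chooses what to measure. If it knew its pre-change Hamiltonian exactly, it could use a test that never rejects before the change [4, 5]. Any positive tolerance rules this out. Outcome probabilities are analytic in the coefficients of the Hamiltonian, so an outcome that is impossible on a ball of coefficients is impossible for all their values. However, the device can try to predict its own harmless drift and aim the test at the prediction.

This suggests a question. *For which tolerated drifts can a device be monitored forever with bounded delay, and how small can that delay be?* The frequency content of the drift appears in [1] only informally, to motivate discretizing time. We show that it decides the answer.

### 1.1 Main results

All Hamiltonians are traceless, act on $n$ qubits, and have operator norm at most $M$. We write $\|\cdot\|_F$ for the normalized Frobenius norm. The target is $H_0$ and the thresholds are $0<\epsilon_1<\epsilon_2$. We take $M$ large enough that $\|H_0\|+\epsilon_2\le M$.

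The tolerance region $\mathcal K$ consists of the Hamiltonians with $\|H-H_0\|_F\le\epsilon_1$ that are supported on a known list of $m$ Pauli terms, which includes those of $H_0$. If nothing is known, $m=4^n-1$. Post-change Hamiltonians need not respect the list.

As in [1], the device has Hamiltonian $H_j$ during step $j$, and each step allows an evolution time $t=c/M$. We take $0<c\le1/4$ and put
$$\tau=t(\epsilon_2-\epsilon_1)\le c .$$
Delays are counted in steps. Implied constants are absolute unless a subscript says otherwise.

A *spectrum* is a closed set $S\subseteq\mathbb R/\mathbb Z$ with $S=-S$ and $0\in S$. Let $K_S(L)$ be the number of grid points $a/L$ within $1/L$ of $S$. The upper box dimension of $S$ is
$$d=\limsup_{L\to\infty}\frac{\ln K_S(L)}{\ln L}.$$

**Definition 1 (Benign drift).** A record $H_1,\dots,H_L$ is *$S$-benign* if it is given by a finite sum $H_j=\sum_kA_ke^{2\pi i\omega_kj}$ that lies in $\mathcal K$ for all $j\in\mathbb Z$ and has every $\omega_k$ within $1/L$ of $S$.

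The margin $1/L$ is the frequency resolution of a record of length $L$. Initial segments of benign records are benign. When $S$ is the whole circle, periodic extension shows that every record in $\mathcal K$ is benign. This is the no-change case of [1].

**Definition 2 (Monitors).** A *monitor* performs one experiment per step, chosen using earlier outcomes and private randomness, and raises an alarm at a stopping time $N$. An experiment uses $H_j$ for total time at most $t$. It may use a finite ancilla, arbitrary interleaved gates, and any measurement with finitely many outcomes. Only classical information passes between steps.

A monitor is *autonomous* if each experiment consists of a stabilizer product state, one uninterrupted evolution, and adaptive single-qubit measurements.

It is *$\alpha$-safe up to $L$* if $\Pr[N\le L]\le\alpha$ for every $S$-benign record of length $L$. It is *$\alpha$-safe* if this holds for all $L$. Throughout, $0<\alpha<1$.

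Let $D_\nu$ be the worst-case conditional expectation of $N-\nu$, given a history of $\nu$ steps without an alarm. The worst case is over histories, over $H_1,\dots,H_\nu$ (benign or not), and over continuations with $\|H_j-H_0\|_F\ge\epsilon_2$ for $j>\nu$. The *Lorden delay* is $\sup_\nu D_\nu$, and the *long-run delay* is $\limsup_{\nu\to\infty}D_\nu$.

**Bounded delay:** A safe monitor has infinite mean time to a false alarm. It can nevertheless have finite Lorden delay.

**Theorem 3 (Autonomous monitoring with bounded delay).** *Let $d<1$ and $r=\lfloor1/(1-d)\rfloor+1$. There is an $\alpha$-safe autonomous monitor with finite Lorden delay and*
$$\limsup_{\nu\to\infty}D_\nu\le(1+O(c^2))\,\frac{3n}{2}\cdot\frac r{\tau^2}.\tag{1}$$
*If $c=1/4$ and $\epsilon_1\le\epsilon_2/(20\sqrt n)$, it can be chosen so that also*
$$\sup_\nu D_\nu=O_S\!\left(\frac{nM^2}{\epsilon_2^2}\ln\frac{2mnM}{\alpha\epsilon_2}\right).\tag{2}$$
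*For each $K_0$, a single monitor achieves this with $r=2$ for all spectra of at most $K_0$ points simultaneously. The constant in (2) then depends only on $K_0$.*

Since $\ln m\le2n$, the bound (2) is polynomial in $n$ with no locality or sparsity assumption.

**Optimal delay:** Let $D^*(S)$ be the infimum of the long-run delay over all $\alpha$-safe monitors, autonomous or not.

**Theorem 4 (The optimal delay is quantized).** *If $d=1$, then $D^*(S)=\infty$. If $d<1$, then for every $\alpha$,*
$$\frac{\max\{2,\lceil1/(1-d)\rceil\}}{1+O(c^2)}\;\le\;\tau^2D^*(S)\;\le\;(1+O(c^2))\left(\left\lfloor\frac1{1-d}\right\rfloor+1\right).\tag{3}$$
*The two integers coincide unless $d\in\{\frac12,\frac23,\frac34,\dots\}$.*

Thus $\tau^2D^*(S)$ tends to $2$ as $c\to0$ for every finite spectrum, and to $3$ for the middle-thirds Cantor set.

Here is the intuition. Call a rejection of the test a *click*. After a change, an ideal test clicks about once in $1/\tau^2$ steps. Before a change, at step $L$, there are about $L^d$ resolved frequencies to estimate from $L$ samples, so the best prediction leaves a false click probability of about $L^{d-1}$. A cluster of $r$ false clicks has probability about $L^{-r(1-d)}$, which is summable when $r(1-d)>1$. The lower bound shows that no other measurement does better than counting clicks.

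A continuous band of frequencies, however narrow, brings back the full logarithm.

**Theorem 5 (Continuous spectrum).** *Suppose $S$ contains an interval of length $w>0$. For all sufficiently large $L$, every monitor that is $\frac12$-safe up to $L$ has*
$$\sup_\nu D_\nu=\Omega\!\left(\frac{\ln L}{\tau^2\ln\bigl(1/(w\tau t\epsilon_1)\bigr)}\right).$$

### 1.2 Comparison to alternative procedures

For the thresholds of [1], the bound (2) replaces $\ln\gamma$ by a quantity independent of the run length. The bound (1) has no logarithm at all and needs no $\sqrt n$ separation between the thresholds. The guarantee in [1] makes no spectral assumption, and Theorems 4 and 5 show that ours cannot be dropped. We use the test of [1] as a black box. The factor $n$ comes from the state certification method of Gupta, He and O'Donnell [6] inside it.

Fanizza, Hirche and Calsamiglia [4] determined the optimal logarithmic delay for a change between known quantum states, and Grootveld et al. [7] treat an unknown post-change state. It is noted in [4], following [5], that the delay is finite with no false alarms when the new state leaves the support of the known old one. In our setting that is the case $\epsilon_1=0$, where one click suffices. Theorem 4 shows that any positive tolerance costs a second click. For classical data with finite relative entropy, a detector that is safe forever has worst-case delay growing logarithmically with the change time [8, Theorem D.4].

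Recent work on certifying a fixed Hamiltonian achieves Heisenberg scaling for local Hamiltonians [9, 10] and rules it out in general without time reversal [11, 12]. Those results concern the dependence on precision. We keep the short experiments of [1] and study the dependence on the run length.

Several of our tools are borrowed. Aiming a measurement at a running estimate of a pure state is studied in [13, 14]. We estimate Hamiltonian coefficients by interpolation in time, as in [15, 16]. Our predictor is an outer function of the kind used in classical prediction theory [17], and for unknown frequencies we fit in the Fourier domain, following Juditsky and Nemirovski [18]. The lower bounds use the integration by parts behind the van Trees inequality [19] and Lai's change of measure over disjoint windows [20].

The results concern an idealized device. As in the theorems of [1], preparation and measurement are exact, and a fixed rate of depolarizing noise would restore the logarithm at very long run lengths. We do not bound the classical computation. The long-run bound applies after a number of steps polynomial in $m,n,1/\tau$ and $1/\alpha$. The lower bounds do not cover quantum memory between steps.

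## 2 Hamiltonian changepoint protocol

Section 2.1 describes the monitor. Section 2.2 proves Theorem 3 and the upper bound in Theorem 4.

### 2.1 Adaptive protocol

The monitor has three components. The first compares the device with a classically specified reference Hamiltonian $G$.

**Lemma 6 (Click test, following [1, 6]).** *Given $G$, there is an autonomous experiment whose click probability under any $H$ lies between $\kappa t^2\|H-G\|_F^2$ and $t^2\|H-G\|_F^2$, where $\kappa=\frac2{3n}(1-\frac43c^2)$. A non-autonomous experiment achieves $\kappa=1-\frac43c^2$.*

The second gives a nearly unbiased sample of the Hamiltonian itself. This matters because a nonlinear function of the drift would have frequencies outside $S$.

**Lemma 7 (Probe).** *For every integer $J\ge1$ there is an autonomous experiment returning a Hermitian matrix $X$ such that, for $H\in\mathcal K$,*
$$\|X\|_F\le\frac{mJ^2}t,\qquad\|\mathbb EX-H\|_F\le\frac{mJ^2}{t\,(J+1)!}.$$

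The third extrapolates these samples one step ahead. It is constructed in Appendix A.

**Lemma 8 (Prediction filter).** *Let $L\ge3$, let $\omega_1,\dots,\omega_K$ be frequencies, and suppose $\lambda:=192K\ln^2L/L\le1$. There are real numbers $\phi_l$, $1\le l\le L/2$, with the following properties.*

*(a) $\sum_l\phi_l^2\le2\lambda$.*

*(b) $\frac1L\sum_{a=0}^{L-1}\bigl|\sum_l\phi_le^{2\pi ial/L}\bigr|=O(\lambda\ln L)$.*

*(c) If $x_j$ is a Hermitian-valued finite sum of exponentials, each with frequency within $2/L$ of some $\omega_k$, then*
$$\Bigl\|x_L-\sum_l\phi_lx_{L-l}\Bigr\|_F=O(1/L)\,\sup_{j\in\mathbb Z}\|x_j\|_F .$$

At step $L$, apply Lemma 8 to the $K_S(L)$ grid points near $S$, and set
$$G_L=\text{the point of }\mathcal K\text{ closest in }\|\cdot\|_F\text{ to }\sum_l\phi_lX_{L-l}.\tag{4}$$
If the hypotheses of the lemma fail, set $G_L=H_0$.

> **Algorithm 1: The $r$-click monitor**
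>
> **Input:** $H_0$, $\mathcal K$, $S$, $t$, $c$, click count $r$, window $W$, start-up length $L_0$.
>
> For $j=1,2,\dots$:
> 1. **Compute** $G_j$ from (4).
> 2. With probability $c^2$, **run** the probe with $J=\lceil\ln j\rceil+1$ and set $X_j=X/c^2$.
> 3. Otherwise, set $X_j=0$ and **run** the click test with reference $G_j$.
> 4. **Terminate** if $r$ of the last $W$ steps clicked, counting only steps after $L_0$.

The reference always lies in $\mathcal K$, so the monitor cannot learn to accept a real fault.

### 2.2 Detailed analysis of the adaptive protocol

*Proof of Lemma 6.* Expand $e^{iGt}e^{-iHt}=\sum_Pw_PP$ in Pauli operators, so that $\sum_P|w_P|^2=1$. Choose a pair $|g\rangle,|h\rangle$ from eigenbases of $G$ and $H$ with probability $2^{-n}|\langle g|h\rangle|^2$. Let $\Delta$ be the eigenvalue of $H$ minus that of $G$. Then
$$\mathbb E\Delta=0,\qquad\mathbb E\Delta^2=\|H-G\|_F^2,\qquad w_I=\mathbb Ee^{-it\Delta}.$$
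For an independent copy $\Delta'$ we have $1-|w_I|^2=\mathbb E[1-\cos t(\Delta-\Delta')]$ and $|t(\Delta-\Delta')|\le4c$. Since $\frac{x^2}2(1-\frac{x^2}{12})\le1-\cos x\le\frac{x^2}2$,
$$(1-\tfrac43c^2)\,t^2\|H-G\|_F^2\le1-|w_I|^2\le t^2\|H-G\|_F^2 .$$

The non-autonomous test evolves half of a maximally entangled state and projects onto the state that $G$ would have produced. It clicks with probability $1-|w_I|^2$.

The autonomous test evolves a uniformly random stabilizer product state $|\psi\rangle$ and certifies the result against $e^{-iGt}|\psi\rangle$. By [1, Section 2.2], the mean fidelity is $\sum_P3^{-\mathrm{wt}(P)}|w_P|^2$. The mean infidelity therefore lies between $\frac23(1-|w_I|^2)$ and $1-|w_I|^2$. By [6, Theorem 1], adaptive single-qubit measurements on one copy reject with probability between $1/n$ times the infidelity and the infidelity. ∎

*Proof of Lemma 7.* The Markov brothers' inequality gives $|f'(0)|\le(2J^2/t)\max_{[0,t]}|f|$ for real polynomials of degree at most $J$. By finite-dimensional duality, there are finitely many times $t_l\in[0,t]$ and real weights $v_l$ with $\sum_lv_lf(t_l)=f'(0)$ for all such $f$, and $V:=\sum_l|v_l|\le2J^2/t$.

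Choose $P$ uniformly from the list, and choose $l$ with probability $|v_l|/V$. Let $P'$ be a single-qubit Pauli operator that anticommutes with $P$. Prepare $(I+iPP')/2^n$, which is a mixture of stabilizer product states. Evolve for time $t_l$, measure $P'$ with outcome $o=\pm1$, and return
$$X=\tfrac12mV\operatorname{sgn}(v_l)\,o\,P .$$

Let $f(u)$ be the mean of $o$ after evolution time $u$. Since $[iPP',P']=2iP$, we have $f'(0)=2\mu_P$, where $\mu_P$ is the coefficient of $P$ in $H$. Also $|f^{(k)}|\le(2M)^k$, so on $[0,t]$ the function $f$ is within $1/(J+1)!$ of its Taylor polynomial of degree $J$. Each coefficient of $\mathbb EX$ is therefore within $J^2/(t(J+1)!)$ of that of $H$. ∎

**Lemma 9 (Prediction error).** *Let $0<\beta<1-d$. There is $Q=O_{S,\beta}(m^2/c^4)$ such that, for every $L$ and every $S$-benign record of length at least $L$,*
$$\Pr\bigl[t^2\|G_L-H_L\|_F^2>QL^{-\beta}\bigr]\le L^{-2}.\tag{5}$$

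*Proof.* For the analysis, let the monitor keep running after an alarm. The $X_j$ are then independent. For $L/2\le j<L$, Lemma 7 gives
$$\|X_j\|_F\le B,\qquad\|\mathbb EX_j-H_j\|_F=O(B/L^2),\qquad\text{where }B=\Theta\!\left(\frac{m\ln^2L}{c^2t}\right).$$
For any coefficients $v_l$, the second-moment bound and McDiarmid's inequality give
$$\Pr\Bigl[\bigl\|\textstyle\sum_{l\le L/2}v_l(X_{L-l}-\mathbb EX_{L-l})\bigr\|_F>B\|v\|_2(1+\sqrt{2u})\Bigr]\le e^{-u}.\tag{6}$$

The hypotheses of Lemma 8 fail for only finitely many $L$, depending on $S$. These are absorbed into $Q$, since $t\|G_L-H_L\|_F\le1$ always.

For the other $L$, every frequency of the record is within $2/L$ of one of the grid points used in (4). Lemma 8(c) bounds the noiseless prediction error by $O(M/L)=O(B/L)$. The bias of the probes adds $O(\|\phi\|_1B/L^2)=O(B/L)$. By (6) and Lemma 8(a), the fluctuation is $O(B\sqrt{\lambda\ln L})$ except with probability $L^{-2}$. Projection onto the convex set $\mathcal K$ does not increase the error. Hence, except with that probability,
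$$t^2\|G_L-H_L\|_F^2=O\!\left(\frac{m^2}{c^4}\cdot\frac{K_S(L)\ln^7L}{L}\right).$$
Since $K_S(L)\le L^{d+o(1)}$, this proves (5). ∎

*Proof of Theorem 3 and of the upper bound in Theorem 4.* Fix $\beta$ with $1/r<\beta<1-d$, and set
$$p=(1-c^2)\kappa\tau^2,\qquad W=\lceil r/(c^2p)\rceil .$$

**Safety:** Fix a benign record. Call step $j$ *accurate* if $t^2\|G_j-H_j\|_F^2\le Qj^{-\beta}$. This is determined before step $j$ is performed. By Lemma 6, given steps $j_1<\dots<j_r$ are all accurate and all click with probability at most $(Qj_1^{-\beta})^r$. A union bound gives
$$\Pr[N\le L]\le\sum_{j>L_0}\bigl(j^{-2}+W^{r-1}Q^rj^{-r\beta}\bigr).$$
As $r\beta>1$, this is at most $\alpha/2$ for some $L_0=(2WQ/\alpha)^{O_S(1)}$, where we take $Q\ge1$.

**Delay:** After a change, $\|H_j-G_j\|_F\ge\epsilon_2-\epsilon_1$. Every step then clicks with conditional probability at least $p$, whatever the history.

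Starting at step $\max\{\nu,L_0\}$, split time into rounds, each ending with its $r$-th click. A round has conditional mean length at most $r/p$. By Markov's inequality, with conditional probability at least $1-c^2$ it lasts at most $W$ steps and so forces an alarm. Therefore
$$D_\nu\le(L_0-\nu)^++\frac r{(1-c^2)p}.\tag{7}$$
The two values of $\kappa$ in Lemma 6 give (1) and the upper bound in (3).

**Start-up:** Assume the hypotheses of (2). Then $p\ge t^2\epsilon_2^2/(2n)$. On a benign record every step clicks with conditional probability at most $4t^2\epsilon_1^2\le p/50$.

Add the following rule during the first $L_0$ steps: terminate if the last $W_0=\lceil2r_0/p\rceil$ steps contain $r_0=\lceil\log_2(2L_0/\alpha)\rceil$ clicks. Its false alarm probability is at most
$$L_0\binom{W_0}{r_0}(p/50)^{r_0}\le L_0(3e/50)^{r_0}\le\alpha/2 .$$
By the same argument with rounds, the mean time after a change until this rule fires or step $L_0$ is reached is at most $2r_0/p$. This replaces the first term of (7) and proves (2).

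The proof used only (5) and the fact that $G_j\in\mathcal K$. Appendix B supplies both for unknown frequencies, with $\beta=3/4$. This gives the last claim of Theorem 3. ∎

## 3 Lower bounds on the detection delay

A general experiment has no designated click. We define the number of clicks in an outcome to be the number of zeros of its amplitude near the pre-change Hamiltonian. We show that such zeros occur at rate at most about $\tau^2$ after a change, and that a monitor cannot place them much closer to the true Hamiltonian than it can predict.

Fix a Pauli operator $P$ from the list and put
$$\rho=\tau^3,\qquad b=\min\{\rho,t\epsilon_1\},\qquad\theta_*=\tau+b,\qquad H(\theta)=H_0+\Bigl(\epsilon_1+\frac{\theta-b}t\Bigr)P .$$
Then $H(\theta)\in\mathcal K$ for $|\theta|\le b$, while $H(\theta_*)=H_0+\epsilon_2P$ is a valid post-change Hamiltonian.

### 3.1 Zeros of measurement amplitudes

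Given the private randomness and the history, we may purify the next experiment and refine its measurement to an orthonormal basis. The monitor ignores the extra information. Under $H(\theta)$, outcome $y$ then has probability $q_y(\theta)=|a_y(\theta)|^2$, where $\Psi=(a_y)_y$ is an entire function.

The total evolution time is at most $t$. So by the Dyson series, the $l$-th Taylor coefficient of $\Psi$ at any real point has norm at most $1/l!$. Put $A_y=\max_{|z|\le1}|a_y(z)|$. Using the triangle inequality on the expansion at $0$, we get
$$\|\Psi'(\theta)\|\le1\quad(\theta\in\mathbb R),\qquad\sum_yA_y^2\le e^2.\tag{8}$$

Discard outcomes with $a_y\equiv0$. Let $z_{y,1},\dots,z_{y,Z_y}$ be the zeros of $a_y$ in $|z|<2\rho$, with multiplicity. Let $R_y=\ln(A_y^2/q_y(\theta_*))\ge0$. We write $\Pr_*$ and $\mathbb E_*$ for the law of $y$ under $H(\theta_*)$.

**Lemma 10 (Clicks of a general experiment).**

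*(a) For real $|\theta|\le\rho$ and $q_y(\theta_*)>0$,*
$$\ln\frac{q_y(\theta_*)}{q_y(\theta)}\le54R_y+2\sum_{l\le Z_y}\ln\frac2{|\theta-z_{y,l}|}.$$

*(b) If $\Pr_*[\mathcal E]\le x\le1$, then $\mathbb E_*[R\,\mathbf 1_{\mathcal E}]\le x\ln(e^2/x)$. In particular, $\mathbb E_*R\le2$.*

*(c) $\Pr_*[Z\ge l]\le e^2(2\tau)^{2l}$. Moreover $\mathbb E_*Z\le\zeta$, where $\zeta=(1+O(\tau^2))\tau^2$ does not depend on the experiment.*

*Proof.* Factor out the nearby zeros:
$$a_y(z)=g(z)\prod_{l\le Z_y}\frac{z-z_{y,l}}{1-\overline{z_{y,l}}\,z}.\tag{9}$$
On the closed unit disc, $|a_y|\le|g|\le A_y$, the second inequality by the maximum principle.

(a) The function $u=\ln(A_y^2/|g|^2)$ is nonnegative and superharmonic on the unit disc. It is harmonic on $|z|<2\rho$, and $u(\theta_*)\le R_y$. Let $u_0=\min_{|z|=\rho}u$.

Harnack's inequality gives $u(\theta)\le9u_0$. The minimum principle on the annulus $\rho\le|z|\le1$ gives
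$$u(\theta_*)\ge u_0\,\frac{\ln(1/\theta_*)}{\ln(1/\rho)}\ge\frac{u_0}6,$$
because $\rho\le\theta_*\le2\tau\le\sqrt\tau$. Hence $u(\theta)\le54R_y$. Now use $q_y(\theta_*)\le A_y^2$ and the fact that each factor in the product (9) has modulus at least $|\theta-z_{y,l}|/2$ at $\theta$.

(b) Let $x'=\Pr_*[\mathcal E]$. Jensen's inequality and (8) give $\mathbb E_*[R\mid\mathcal E]\le\ln(e^2/x')$. The function $x\ln(e^2/x)$ is increasing on $(0,1]$.

(c) At $\theta_*$, each factor in the product (9) has modulus at most $\theta_*+2\rho\le2\tau$. So $Z_y\ge l$ implies $|a_y(\theta_*)|\le(2\tau)^lA_y$, and (8) gives the first claim.

For $l=1$ we need a sharper bound. If $Z_y\ge1$, then $|a_y(0)|\le2\rho A_y$. Therefore
$$\Pr{}_*[Z\ge1]^{1/2}\le2e\rho+\|\Psi(\theta_*)-\Psi(0)\|\le2e\rho+\theta_*=\tau+O(\tau^3).$$
The terms with $l\ge2$ contribute $O(\tau^4)$ to $\mathbb E_*Z=\sum_{l\ge1}\Pr_*[Z\ge l]$. ∎

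### 3.2 Random drifts

Let $\xi$ have independent coordinates, each with density $\cos^2(\pi x/2)$ on $[-1,1]$. For a real matrix $\Gamma$ with $L$ rows $\Gamma_j$, put $(\theta_1,\dots,\theta_L)=\Gamma\xi$.

Under the law $\mathbb P_\infty$, step $j\le L$ uses $H(\theta_j)$. Under $\mathbb P_\nu$, steps $j\le\nu$ use $H(\theta_j)$ and all later steps use $H(\theta_*)$. Both laws include $\xi$ and the private randomness. After an alarm, let the monitor perform trivial experiments with one outcome. We write $y_j,Z_j,R_j$ for the quantities observed in step $j$.

Let $\Gamma_{\le\nu}$ consist of the first $\nu$ rows. Call $\delta\in(0,1]$ a *resolution at $\nu$* if
$$\delta\le\frac{\|\Gamma_j\|_2}{\pi+2\|\Gamma_{\le\nu}\|}\qquad\text{for all }j .$$

**Lemma 11 (Limit on prediction).** *Let $\delta$ be a resolution at $\nu$. Let $z$ be any complex-valued function of the private randomness and the first $L$ outcomes. Then $\mathbb P_\nu[\,|\theta_j-z|<u\,]\le u/\delta$ for all $j\le L$ and $u>0$.*

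*Proof.* Fix the private randomness. Let $f$ be the density of $\xi$, and let $q(\mathbf y\mid\xi)$ be the probability of the outcome sequence under $\mathbb P_\nu$. Let $\partial$ denote differentiation in $\xi$ along $v=\Gamma_j/\|\Gamma_j\|_2$.

The Fisher information of $f$ in any unit direction is $\pi^2$, so $\int|\partial f|\le\pi$. By (8), each experiment has Fisher information at most $4$ about its own parameter. The scores of successive experiments are martingale differences, and only the first $\nu$ experiments depend on $\xi$. By Cauchy–Schwarz,
$$\sum_{\mathbf y}|\partial q(\mathbf y\mid\xi)|\le2\|\Gamma_{\le\nu}v\|_2 .$$

Let $\psi(x)=\max\{-u,\min\{x,u\}\}$. Since $f$ vanishes on the boundary of its support, integration by parts gives
$$\|\Gamma_j\|_2\;\mathbb P_\nu\bigl[|\theta_j-\operatorname{Re}z|<u\bigr]=-\sum_{\mathbf y}\int\psi(\theta_j-\operatorname{Re}z)\,\partial(fq)\,d\xi\le u\,(\pi+2\|\Gamma_{\le\nu}\|).\qquad∎$$

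The next lemma says that a monitor too fast to wait for $s+1$ clicks pays the false alarm probability of $s$ clicks.

**Lemma 12 (False alarms in one window).** *Let $s\ge1$ be an integer. Suppose an $\alpha$-safe monitor has $D_\nu\le D<(s+1)/\zeta$ for all $\nu\ge\nu_0$. There are $W\in\mathbb N$ and $c_0>0$, depending only on $s,D,\zeta,\alpha$, with the following property.*

*Suppose that with probability at least $1/2$ the record $H(\theta_1),\dots,H(\theta_L)$ is $S$-benign and $\max_j|\theta_j|\le b$. If $\nu_0\le\nu\le L-W$ and $\delta$ is a resolution at $\nu$, then*
$$\mathbb P_\infty[\nu<N\le\nu+W]\ge c_0\,\delta^{2s}.$$

*Proof.* Put
$$\sigma=\tfrac12\Bigl(1-\frac{\zeta D}{s+1}\Bigr),\qquad W=\lceil D/\sigma\rceil,\qquad\eta=\frac{(1-\alpha)\sigma}6 .$$
Work under $\mathbb P_\nu$, and fix a draw of $\xi$ with the stated properties. Safety gives $\Pr[N>\nu]\ge1-\alpha$.

Condition also on $N>\nu$. Then $N-\nu$ has mean at most $D$. The event $N\ge j$ is determined before step $j$, so by Lemma 10(c) the sum $\sum_{j=\nu+1}^NZ_j$ has mean at most $\zeta D$. This sum is an integer. By Markov's inequality, with probability at least $1-\zeta D/(s+1)-D/W\ge\sigma$,
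$$\nu<N\le\nu+W\qquad\text{and}\qquad\sum_{j=\nu+1}^{\nu+W}Z_j\le s.\tag{10}$$
Averaging over $\xi$, the event that (10) holds and $\max_j|\theta_j|\le b$ has $\mathbb P_\nu$-probability at least $3\eta$.

We remove two events of probability at most $\eta$ each. By Lemma 10(b), we may assume that the $R_j$ in the window sum to at most $2W/\eta$. By Lemma 11 and a union bound, we may assume that in each step $j$ of the window the first $s$ zeros, where they exist, are at distance at least $\eta\delta/(sW)$ from $\theta_j$. That lemma applies because the zeros are functions of the private randomness and the outcomes.

The remaining event has probability at least $\eta$. On it, Lemma 10(a) gives
$$\prod_{j=\nu+1}^{\nu+W}\frac{q_{y_j}(\theta_j)}{q_{y_j}(\theta_*)}\ge e^{-108W/\eta}\Bigl(\frac{\eta\delta}{2sW}\Bigr)^{2s}.$$
The left side is the likelihood ratio of $\mathbb P_\infty$ to $\mathbb P_\nu$ up to step $\nu+W$. Integrating it over this event proves the lemma. ∎

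### 3.3 Proofs of the lower bounds

*Proof of the lower bound in Theorem 4.* Suppose an $\alpha$-safe monitor has long-run delay less than $(s+1)/\zeta$, so that Lemma 12 applies. We reach a contradiction if $s=1$ or $s(1-d)<1$. In both cases we sum over the disjoint windows that start at $\nu=\nu_0,\nu_0+W,\dots$. Their alarm probabilities add up to at most $1$.

For $s=1$, let $\Gamma$ be a single column with all entries $b$. The Hamiltonian is then constant and in $\mathcal K$, so it is benign for every spectrum. A resolution at $\nu$ is $\delta_\nu=b/(\pi+2b\sqrt\nu)$. Lemma 12 gives $c_0\sum_\nu\delta_\nu^2\le1$ for every $L$, but this sum diverges as $L\to\infty$.

For $s(1-d)<1$, let $\Pi$ be the orthogonal projector onto the $L$-periodic sequences whose frequencies $a/L$ are within $1/L$ of $S$. This is the one place where a lower bound uses the margin in Definition 1. The projector is real because $S=-S$, and its rows have norm $\sqrt{K_S(L)/L}\le1$.

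Take $\Gamma=\Pi/\ln L$. By Hoeffding's inequality,
$$\Pr\bigl[\max_j|\theta_j|>b\bigr]\le2L\,e^{-b^2\ln^2L/2}\longrightarrow0 .$$
Outside this event the periodic extension lies in $\mathcal K$, so the record is benign. A resolution at every $\nu$ is $\delta=\sqrt{K_S(L)/L}\,/(6\ln L)$. For large $L$, Lemma 12 therefore gives
$$1\ge c_0\Bigl\lfloor\frac{L-\nu_0}W\Bigr\rfloor\Bigl(\frac{K_S(L)}{36L\ln^2L}\Bigr)^s .$$
Along a sequence of $L$ that attains the dimension, the right side is $L^{1-s(1-d)+o(1)}$, which is unbounded.

If $d=1$, every $s$ is excluded, so $D^*(S)=\infty$. Otherwise take $s=\max\{1,\lceil1/(1-d)\rceil-1\}$. Then $D^*(S)\ge(s+1)/\zeta$, and $\zeta\le(1+O(c^2))\tau^2$. ∎

*Proof of Theorem 5.* Let $a_0/L$ be a grid point nearest to the centre of the interval, and let $U=\lfloor wL/2\rfloor$. Define the modulated Fejér kernel
$$k(l)=\frac{\cos(2\pi a_0l/L)}{LU}\Bigl|\sum_{a=0}^{U-1}e^{2\pi ial/L}\Bigr|^2,\qquad l\in\mathbb Z_L .$$
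For large $L$, its frequencies lie in $S$, $\sum_l|k(l)|\le1$, and $k(0)\ge w/4$.

Take $\Gamma_{jl}=b\,k(j-l)$. Every draw satisfies $|\theta_j|\le b$ and is benign. Also $\|\Gamma\|\le1$, so $\delta=bw/24$ is a resolution at every $\nu$. Note that $\delta\le\tau$.

For $\nu<j\le L$, let $\ell_j=\ln(q_{y_j}(\theta_*)/q_{y_j}(\theta_j))$. We claim that under $\mathbb P_\nu$,
$$\mathbb E\,\ell_j=O(\tau^2\ln(1/\delta)).\tag{11}$$
Condition on $\xi$ and the history, and put $x=1-e^{-\ell_j/2}$. By (8),
$$h:=\sum_y\Bigl(\sqrt{q_y(\theta_*)}-\sqrt{q_y(\theta_j)}\Bigr)^2\le(\theta_*-\theta_j)^2\le4\tau^2 .$$
We have $\mathbb E_*x=h/2$ and $\mathbb E_*x^2\le h$, so $\Pr_*[x>1/2]\le16\tau^2$. When $x\le1/2$, use $\ell_j=-2\ln(1-x)\le2x+2x^2$. When $x>1/2$, use Lemma 10(a) and (b). Removing the conditioning,
$$\mathbb E\,\ell_j\le O(\tau^2\ln(1/\tau))+2\sum_{l\ge1}\mathbb E\Bigl[\mathbf 1_{Z_j\ge l}\ln\frac2{|\theta_j-z_{y_j,l}|}\Bigr].$$
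Put $p_l=e^2(2\tau)^{2l}$. By Lemmas 10(c) and 11, the $l$-th expectation is at most
$$\int_0^\infty\min\{p_l,\,2e^{-u}/\delta\}\,du=p_l\Bigl(1+\ln\frac2{\delta p_l}\Bigr).$$
Summing over $l$ proves (11).

Let $D\ge1$ be the Lorden delay, which we may assume is finite, and put $W=\lceil2D\rceil$. If $W>\sqrt L$, the theorem holds for large $L$. Otherwise $\{1,\dots,L\}$ contains at least $\sqrt L/2$ disjoint windows of length $W$. For one of them, the event $\mathcal E=\{\nu<N\le\nu+W\}$ has $\mathbb P_\infty[\mathcal E]\le2/\sqrt L$. Safety and Markov's inequality give $\mathbb P_\nu[\mathcal E]\ge1/4$. By data processing for relative entropy and (11),
$$\tfrac14\ln(\sqrt L/2)-\ln2\le\sum_{j=\nu+1}^{\nu+W}\mathbb E\,\ell_j=O\bigl(D\tau^2\ln(1/\delta)\bigr).$$
Finally, $\ln(1/\delta)=O(\ln(1/(w\tau t\epsilon_1)))$. ∎

## A Construction of the prediction filter

*Proof of Lemma 8.* Put $h=8\ln L/L$. The hypotheses force $L\ge192$, so $6\pi/L\le h<1$. For $|z|<1/(1-h)$, define
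$$u_k=(1-h)e^{2\pi i\omega_k}z,\qquad g(z)=\frac\lambda K\sum_{k=1}^K\frac{u_k}{1-u_k},\qquad F(z)=e^{-g(z)}=1+\sum_{l\ge1}F_lz^l .$$
Since $\lambda/K=24h\ln L$,
$$\operatorname{Re}g=-\frac\lambda2+12h\ln L\sum_k\frac{1-|u_k|^2}{|1-u_k|^2}.\tag{12}$$
Hence $|F|\le e^{\lambda/2}\le2$ on this disc, and Cauchy's estimate gives $|F_l|\le2(1-h)^l$.

Let $\tilde F$ be the truncation of $F$ to degrees at most $L/2$. On the unit circle, $|F-\tilde F|\le2e^{-hL/2}/h\le L^{-3}$. Set $\phi_l=-\operatorname{Re}F_l$.

(a) Parseval's identity gives $\sum_{l\ge1}|F_l|^2\le e^\lambda-1\le2\lambda$.

(b) Since $\operatorname{Re}g\ge-1/2$, we have $|F-1|\le2|g|$. The mean of $1/|1-u_k|$ over the $L$-th roots of unity is $O(\ln L)$, because $h\ge1/L$. So the mean of $|\tilde F-1|$ is $O(\lambda\ln L)$. Taking real parts of the coefficients replaces $\tilde F(z)$ by the average of $\tilde F(z)$ and $\overline{\tilde F(\bar z)}$, which does not increase this mean.

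(c) Suppose $\omega$ is within $3/L$ of $\omega_k$, and let $z=e^{-2\pi i\omega}$. Then $|1-u_k|\le2h$ and $1-|u_k|^2\ge h$. By (12), $\operatorname{Re}g\ge3\ln L-\lambda/2$, so $|\tilde F(z)|\le3L^{-3}$.

Choose an $L$-Lipschitz function $\chi$ with values in $[0,1]$ that equals $1$ within distance $2/L$ of $\{\omega_k\}$ and vanishes beyond distance $3/L$. Put $f(\omega)=\chi(\omega)\tilde F(e^{-2\pi i\omega})$. Then $|f|\le3L^{-3}$, and $f$ is $O(L)$-Lipschitz by Bernstein's inequality. Apply Cauchy–Schwarz separately to its Fourier coefficients with $|l|\le L^4$ and $|l|>L^4$. This gives
$$\sum_{l\in\mathbb Z}|\hat f(l)|=O\bigl(L^2\|f\|_2+L^{-2}\|f'\|_2\bigr)=O(1/L).$$
Since $\chi=1$ at every frequency of $x$,
$$x_L+\sum_{1\le l\le L/2}F_l\,x_{L-l}=\sum_{l\in\mathbb Z}\hat f(l)\,x_{L+l}.$$
The right side has norm $O(1/L)\sup_j\|x_j\|_F$. The Hermitian part of the left side is $x_L-\sum_l\phi_lx_{L-l}$. ∎

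## B Unknown frequencies

We give a predictor that satisfies (5), with $\beta=3/4$ and $Q=O_{K_0}(m^2/c^4)$, for every spectrum of at most $K_0$ points. Small values of $L$ are again absorbed into $Q$.

Let $B$ be as in the proof of Lemma 9. For a matrix sequence $x$, define
$$[x]=\max_{0\le a<L}\Bigl\|\sum_{1\le l\le L/2}x_{L-l}\,e^{2\pi ial/L}\Bigr\|_F .$$
Consider all records $\hat H$ of length $L$ that are benign for some spectrum of at most $K_0$ points. Choose one for which $[X-\hat H]$ is within $B$ of the infimum, and set $G_L=\hat H_L\in\mathcal K$.

Apply (6) with $u=3\ln L$ for each $a$. With probability at least $1-L^{-2}$, the true record satisfies $[X-H]=O(B\sqrt{L\ln L})$. The true record is a candidate, so $x=\hat H-H$ then satisfies $[x]=O(B\sqrt{L\ln L})$.

The sequence $x$ is bounded by $2M$ on $\mathbb Z$, and its frequencies are within $1/L$ of a set of at most $2K_0$ points. Let $\phi$ be the filter of Lemma 8 for that set. It is needed only in the analysis. By Lemma 8(c), Parseval's identity on $\mathbb Z_L$, and Lemma 8(b),
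$$\|G_L-H_L\|_F\le\Bigl\|\sum_l\phi_lx_{L-l}\Bigr\|_F+O(M/L)\le O(\lambda\ln L)\,[x]+O(M/L)=O\!\left(\frac{BK_0\ln^{7/2}L}{\sqrt L}\right).$$
Thus $t^2\|G_L-H_L\|_F^2=O(m^2c^{-4}K_0^2\ln^{11}L/L)$, which gives (5) and completes the proof of Theorem 3. ∎
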